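# The Complexity of Learning Upward-Closed Sets of Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Valk-Jantzen lemma computes a basis of an upward-closed set from an oracle that tells which ideals meet it. Aristote extended the lemma to finitely generated ordered monoids. We study its cost in trace monoids, as a function of the size $N$ of the *border* of the set, which consists of its minimal elements and the maximal ideals of its complement.

We show that for the monoids $\mathbb N^d * \mathbb N$, with $d$ part of the input, no algorithm runs in quasi-polynomial time unless all of NP can be solved in quasi-polynomial time. Conversely, we define the width of a trace monoid and give an algorithm running in time $N^{O(w^2\log N)}$ on direct products of monoids of width at most $w$. Among the monoids built from $\mathbb N$ by direct and free products, the family $\mathbb N^d*\mathbb N$ is therefore the only obstruction to quasi-polynomial learning.

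**Keywords:** active learning, well quasi-orders, Valk-Jantzen lemma, trace monoids, dualization

## 1 Introduction

#### The Valk-Jantzen lemma for traces

An *ideal* of an ordered set is a non-empty, downward-closed, directed subset. Valk and Jantzen [19] showed that the minimal elements of an upward-closed $U\subseteq\mathbb N^k$ can be found by asking, finitely many times, whether $U$ meets an ideal. Goubault-Larrecq [11] carried this over to other well quasi-orders, including words. Aristote [1] reproved the case of words by automata learning and deduced the lemma for finitely generated monoids. His algorithm works on the words that represent the elements of the monoid, and he suggests that this may be reasonable for trace monoids with few commutations. We ask how fast any algorithm can be on trace monoids.

Fix a finite alphabet $\Sigma$ with a reflexive and symmetric *dependence* relation. Write $x\equiv y$ if the word $y$ is obtained from $x$ by swapping adjacent independent letters. The quotient $\Sigma^*/{\equiv}$ is a *trace monoid*, and we denote its elements by words. In the *subtrace order* [17], $x\sqsubseteq y$ if $x$ is equivalent to a subword of $y$. Words and tuples of integers are the two extreme cases.

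A *$*$-product*, or just *product*, is a concatenation $P$ of *atoms*. An atom is either *optional*, $a^?=\{\varepsilon,a\}$, or a *star*, $\Gamma^*$ with $\varnothing\ne\Gamma\subseteq\Sigma$. Let $|P|$ be the number of letter occurrences in $P$, and let $[P]$ be the closure of its language under $\equiv$.

**Theorem 1** ([1, Section 5], for trace monoids). *The subtrace order is a well quasi-order whose ideals are the sets $[P]$. Given an oracle that decides whether an upward-closed set $U$ meets $[P]$, one can compute a finite basis of $U$, that is, a finite $B$ with $U={\uparrow}B$.*

A *learner* is an algorithm that performs this task, given the dependence relation. We use two standard facts [12]. A downward-closed set is the union of its finitely many maximal ideals. An ideal contained in a finite union of ideals is contained in one of them.

#### Borders and dualization

Following Mannila and Toivonen [18], call *border* of $U$ the collection of its minimal elements and of the maximal ideals of its complement. Every learner has to query the whole border. Indeed, removing a minimal element $u$ from $U$ changes the answer on ${\downarrow}u$ only. If a maximal ideal of the complement is never queried, one of its elements $z$ lies in no negatively answered query, and adding ${\uparrow}z$ to $U$ changes no answer.

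We therefore measure time against
$$N=|\Sigma|+\sum_u(|u|+1)+\sum_P(|P|+1),$$
where $u$ ranges over the minimal elements, and $P$ over one shortest product for each maximal ideal. Passing to words can inflate this quantity exponentially: in $\mathbb N^2$, the set ${\uparrow}a^kb^k$ is represented by $\binom{2k}{k}$ minimal words.

On the Boolean cube, computing the border is equivalent to monotone dualization [3, 13]. Fredman and Khachiyan [10] solved that problem in time $N^{o(\log N)}$, and their bound extends to products of chains [4] and to distributive lattices [8]. Elbassioni, Gajjala and Ray [9] recently reached $N^{O(\sqrt{\log N/\log\log N})}$ on the cube. Kobayashi, Kurita and Wasa [16] proved a matching lower bound under the Exponential Time Hypothesis (ETH).

Dualization is known to be coNP-hard in lattices that are themselves built from a formula [2, 15]. For words, listing maximal common subsequences is hard [7], but only one side of the border is counted there.

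#### Structure and contributions

Let $M_d=\mathbb N^d*\mathbb N$ be generated by pairwise commuting letters $a_1,\dots,a_d$ and a letter $b$ that commutes with none of them. Our main result is that this one extra letter turns a quasi-polynomial problem into an NP-hard one. Quasi-polynomial means $2^{(\log N)^{O(1)}}$.

**Theorem 2.** *Consider deterministic learners for the monoids $M_d$, with $d$ part of the input.*

1. *A polynomial-time learner implies $\mathrm P=\mathrm{NP}$. A quasi-polynomial-time learner implies that all of NP can be solved in quasi-polynomial time.*
2. *Under ETH, no learner runs in time $2^{o(d)+(\log N)^{O(1)}}$, nor in time $2^{d^{1-\epsilon}(\log N)^{O(1)}}$ for any $\epsilon>0$.*
3. *Under ETH, for all constants $\gamma>\epsilon>0$, no learner runs in time $N^{O((\log N)^{\gamma-\epsilon})}$ on the instances with $d\le(\log N)^\gamma$.*

*All three statements hold even if the learner is handed the maximal ideals of the complement of $U$.*

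To locate the source of this hardness, define the *width* of a trace monoid recursively. Widths add up under direct products. The width of a free product is the maximum of the widths of its factors. A monoid that splits in neither way has width $|\Sigma|$.

Thus free monoids have width $1$, and $M_d$ has width $d$. If at most $k\ge1$ letters commute with some other letter, the width is at most $k$.

**Theorem 3.** *There is a learner that, on every direct product of trace monoids of width at most $w$, computes the whole border of $U$ in time $N^{O(w^2\log N)}$.*

So monoids with few commutations are indeed tractable in quasi-polynomial time. Under ETH, Theorem 2 shows that $w^2$ cannot be replaced by $w^{1-\epsilon}$. The two theorems also give a dichotomy.

**Corollary 4.** *Let $\mathcal C$ be a class of monoids built from $\mathbb N$ by direct and free products, closed under restriction to subalphabets. If $\mathcal C$ omits some $M_d$, it has a learner running in time $N^{O(\log N)}$. Otherwise it has no quasi-polynomial-time learner, unless all of NP can be solved in quasi-polynomial time.*

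Section 2 collects tools for ideals of traces, and Section 3 proves Theorem 2. Section 4 shows how to find a word that a partial border leaves unclassified. Section 5 turns this search into a learner.

## 2 Ideals of traces

Throughout, $w$ bounds the width of the monoid. Repeatedly splitting the monoid into two direct or two free factors gives a binary *decomposition tree*, computable in polynomial time. We identify its nodes with subalphabets. A letter outside a node $X$ depends either on every letter of $X$ or on none.

A letter $a$ is a *first letter* of $y$ if $y\equiv ay'$ for some $y'$. A *chain* in a word is an increasing sequence of positions in which consecutive positions carry dependent letters.

Call a sequence of letters *progressive* if each term depends on some letter on which no earlier term depends. These are the sequences underlying Grundy domination in graphs [6].

**Lemma 5.** *A progressive sequence has length at most $w$. In particular, at most $w$ letters are pairwise independent.*

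*Proof.* We use induction on the tree. The length is always at most the number of letters. In a direct product, the terms from each factor form a progressive sequence of that factor.

In a free product, let $X$ be the factor containing the first term. This term depends on every letter outside $X$, and a term outside $X$ depends on every letter of $X$. So only the last term can lie outside $X$. If it does, replace it by a letter of $X$ on which no earlier term depends. The result is a progressive sequence of $X$. ∎

A *schedule* of a word in $P=\alpha_1\cdots\alpha_k$ assigns to each position the index of an atom containing its letter. The indices must not decrease along chains, and no optional atom may be used twice.

A word lies in $[P]$ if and only if it has a schedule. Indeed, swaps of independent letters preserve schedules, and stably sorting a word by its schedule swaps only independent letters.

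The *greedy* schedule treats positions from left to right, giving each the least index allowed by the earlier choices. By induction on positions it is pointwise below every schedule, so it succeeds exactly on $[P]$. For $x\in[P]$, let $\tau^P_x(c)$ be the index it would give to one more letter $c$, or $\infty$ if there is none. For $x\notin[P]$, set $\tau^P_x(c)=\infty$ for all $c$.

**Lemma 6.** *The languages $[P]$ and ${\uparrow}u$ have deterministic automata with at most $(|P|+1)^w+1$ and $(|u|+1)^w$ states respectively. Transitions and acceptance are computable in polynomial time. Along any word, the automaton of $[P]$ changes state at most $|P|+1$ times.*

*Proof.* For $[P]$, the state after $x$ is $\tau_x$, or a rejecting sink if $x\notin[P]$. Reading $a$ leads to the sink if $\tau_x(a)=\infty$. Otherwise it moves the value at each $c$ depending on $a$ to the first atom containing $c$ of index at least $\max(\tau_x(a),\tau_x(c))$, skipping the atom $\tau_x(a)$ if that atom is optional. Values only increase, which bounds the number of changes.

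The function $\tau_x$ is determined by the largest index given to a letter depending on $c$, for each $c$. List the pairs (letter, index) of the greedy schedule by decreasing index. Keep a pair only if its letter depends on some letter on which no earlier one depends. The kept pairs determine $\tau_x$, and there are at most $w$ of them by Lemma 5.

For ${\uparrow}u$, the state after $x$ is a *remainder* $u_x$, with $u_\varepsilon=u$. Reading $a$ erases the first $a$ of the remainder if $a$ is one of its first letters, and does nothing otherwise. Then $u\sqsubseteq xy$ if and only if $u_x\sqsubseteq y$. The erased positions are downward-closed in the order defined by chains. They are determined by the maximal ones, which carry pairwise independent letters. ∎

Two atoms are *dependent* if they contain dependent letters. Swapping adjacent independent atoms does not change $[P]$. A product is *connected* if the alphabet of each of its stars is connected under dependence. Splitting stars makes any product connected, without changing $[P]$ or $|P|$.

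An *embedding* of $P$ into $Q$ sends each atom of $P$ to an atom of $Q$ that includes it. It must weakly preserve the order of dependent atoms and hit no optional atom twice.

**Lemma 7.** *If $P$ is connected, then $[P]\subseteq[Q]$ if and only if $P$ embeds into $Q$. Inclusion of ideals is decidable in polynomial time.*

*Proof.* An embedding gives every word of $P$ a schedule in $Q$.

Conversely, let $Q$ have $l$ atoms. Form a word $p$ of $P$ by replacing $a^?$ with $a$ and $\Gamma^*$ with $(vv)^{l+1}$, where $v$ is a closed walk of length at most $2|\Gamma|$ through all of $\Gamma$. A schedule of $p$ in $Q$ does not decrease along $(vv)^{l+1}$, so it is constant on one copy of $vv$. Its value there is a star including $\Gamma^*$. These values, together with those of the single letters, form an embedding. Hence inclusion is also equivalent to $p\in[Q]$. ∎

A *disjoint pair* $(B,\mathcal P)$ consists of a finite set of words and a finite set of products, such that no $u\in B$ lies in any $[P]$ with $P\in\mathcal P$. Its size $s$ is defined by the same formula as $N$. A *gap* is a word outside ${\uparrow}B$ and outside all these ideals.

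If a letter of a gap changes the state of no automaton of $\mathcal P$, erasing it leaves a gap. Lemma 6 therefore gives:

> (†) If $xy$ is a gap, and erasing any one letter of $y$ gives a non-gap, then $|y|\le s$.

## 3 A lower bound by reduction from satisfiability

We encode truth values by two traces that can be merged in many nearly unrelated ways. In $M_d$, let $A=a_1\cdots a_d$, and let $A_g$ be $A$ with $a_g$ omitted. Put
$$t=Ab,\qquad f=bA,\qquad h_0=bAb,\qquad h_g=a_g\,b\,A_g\,b\,a_g\quad(1\le g\le d).$$
The occurrences of $b$ cut a trace into *blocks*, inside which the order of letters is irrelevant.

**Lemma 8.**

1. *The traces $t$ and $f$ are incomparable and lie below each of $h_0,\dots,h_d$. Moreover $h_0\not\sqsubseteq h_g$ for $g\ge1$.*
2. *If $z\not\sqsubseteq h_0$, then $z$ has a subtrace $e\not\sqsubseteq h_0$ of length at most $3$ that lies below at most two of $h_1,\dots,h_d$.*
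3. *If $p\in\{t,f,h_1,\dots,h_d\}$ and $z\not\sqsubseteq p$, then $z$ has a subtrace of length at most $6$ that is not below $p$.*

*Proof.* (1) For $g\ge1$, erasing the first $b$ and the last $a_g$ of $h_g$ gives $t$, and the symmetric erasure gives $f$. No $a_g$ lies between the two $b$'s of $h_g$, so $h_0\not\sqsubseteq h_g$. The remaining claims are clear.

(2) Consider the traces
$$bbb,\qquad a_ja_j,\qquad a_jbb,\qquad bba_j,\qquad a_jba_k,$$
none of which is below $h_0$. A trace avoiding all of them is either below $bb$, or is one block of distinct letters with at most one $b$ on each side. In both cases it is below $h_0$. So $z$ contains one of them.

For $g\ge 1$, the first is never below $h_g$. The next three are below $h_g$ only if $g=j$. The last is below $h_g$ only if $g\in\{j,k\}$.

(3) A trace not below $t$ contains $bb$, some $a_ja_j$, or some $ba_j$. The case of $f$ is symmetric.

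Let $p=h_g$. We are done if $z$ contains $a_ja_j$ or $a_jba_k$ with $j,k\ne g$. Otherwise the letters other than $a_g$ and $b$ occur at most once each, all in one block. Erase all but at most one of them. The result $z'$ is still not below $h_g$, since the erased letters could be matched in the middle block alongside the remaining one. The letters used by $z'$ have at most five occurrences in $h_g$. So either $|z'|\le6$, or any six letters of $z'$ will do. ∎

Let $\varphi$ be a 3-CNF with $m\ge2$ clauses and variables $x_1,\dots,x_n$, in which no clause mentions a variable twice. We allow *unused* variables, which occur in no clause. Given $1\le d\le m$, distribute the clauses into groups $1,\dots,d$ of size at most $r=\lceil m/d\rceil$.

We first work in $M_d^n$, ordered componentwise, and define two families of tuples.

- For a clause $C$ in group $g$, the $i$-th coordinate of $p_C$ is $f$ if $x_i\in C$, is $t$ if $\neg x_i\in C$, and is $h_g$ otherwise.
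- For $i\le n$ and $j\le d$, the tuple $q_{ij}$ has $bA_jb$ in coordinate $i$ and $h_0$ elsewhere.

Let $V$ be the set of tuples below no $p_C$ and no $q_{ij}$. Let $B_0$ consist of the elements of $V$ of two kinds:

- (a) the tuples with $h_0$ in one coordinate and $A$ in all others, which do lie in $V$ by Lemma 8(1);
- (b) the tuples that have a coordinate not below $h_0$, at most $12r+3$ letters in total, and at most $15$ letters in the coordinates of unused variables.

At most $3m$ variables are used, so $B_0$ can be listed in time $n^{O(1)}m^{O(r)}$.

**Lemma 9.** *$V={\uparrow}B_0$ if and only if $\varphi$ is unsatisfiable.*

*Proof.* View assignments as tuples in $\{t,f\}^n$. An assignment is below no $q_{ij}$, and it is below $p_C$ exactly when it falsifies $C$. It is never in ${\uparrow}B_0$, because each element of $B_0$ has a coordinate that is below neither $t$ nor $f$. A satisfying assignment thus lies in $V\setminus{\uparrow}B_0$.

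Now let $\varphi$ be unsatisfiable and $z\in V$. Suppose first that every coordinate of $z$ is below $h_0$. As $z$ is below no $q_{ij}$, every coordinate contains every $a_j$, and so is one of $A,t,f,h_0$. If none were $h_0$, then $z$ would be below an assignment, hence below some $p_C$. So $z$ is above a tuple of kind (a).

Suppose instead that $z_i\not\sqsubseteq h_0$. Mark in $z_i$ the letters of a subtrace $e$ given by Lemma 8(2). A tuple that retains these letters is below no $q_{i'j}$. It can be below $p_C$ only if $e\sqsubseteq h_g$ for the group $g$ of $C$. This leaves at most two groups $g$, and we treat each with Lemma 8(3).

- If the coordinate of some unused variable is not below $h_g$, mark at most six letters that witness this. They exclude every $p_C$ of the group.
- Otherwise, for each $C$ in the group, $z\not\sqsubseteq p_C$ is witnessed in the coordinate of a used variable. Mark at most six witnessing letters there.

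The marked letters form a tuple of kind (b) below $z$. ∎

One further commuting letter lets us pack the $n$ coordinates into a single trace.

**Proposition 10.** *From $\varphi$ and $d$ one can compute, in time $n^{O(1)}m^{O(m/d)}$, a disjoint pair $(B,\mathcal P)$ over $M_{d+1}$ that has a gap if and only if $\varphi$ is satisfiable. Every word outside the ideals of $\mathcal P$ has length at least $n$.*

*Proof.* Write $c=a_{d+1}$ and define
$$\iota(z_1,\dots,z_n)=(cz_1c)\,b\,(cz_2c)\,b\cdots b\,(cz_nc).$$
Since $b$ and $c$ are dependent, the relative order of their occurrences in a trace is well defined. In a trace with exactly $2n$ occurrences of $c$, call the $b$'s between occurrences $2i$ and $2i+1$ the *$i$-th spacer*, for $1\le i<n$.

The image of $\iota$ consists of the traces with $2n$ occurrences of $c$, one $b$ in each spacer, and no $b$ before the first $c$ or after the last. Indeed, cut such a trace at its spacers and move the two $c$'s of each piece to its ends. This recovers the tuple uniquely. An erasure leading from one element of the image to another removes no $c$, hence no spacer. So $\iota(z)\sqsubseteq\iota(z')$ if and only if $z\sqsubseteq z'$.

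Let $\Gamma=\{a_1,\dots,a_d,b\}$. The set $\mathcal P$ consists of the products of optional atoms that describe ${\downarrow}\iota(p_C)$ and ${\downarrow}\iota(q_{ij})$, together with
$$L_0=\Gamma^*(c^?\Gamma^*)^{2n-1},\qquad L_i=(\Gamma^*c^?)^{2i}\{a_1,\dots,a_d\}^*(c^?\Gamma^*)^{2n-2i}\quad(1\le i<n).$$
The ideals $[L_i]$ cover exactly the traces with fewer than $2n$ occurrences of $c$, and those with $2n$ occurrences and an empty spacer.

Let $E$ consist of $c^{2n+1}$ and of the traces obtained from $\iota(\varepsilon,\dots,\varepsilon)$ by adding one $b$ at the start, at the end, or in a spacer. No element of $E$ is in an $[L_i]$ or below an element of the image of $\iota$. Thus $M_{d+1}$ is partitioned into $\bigcup_i[L_i]$, the image of $\iota$, and ${\uparrow}E$.

Take $B=E\cup\iota(B_0)$. The pair is disjoint, and its gaps are the traces $\iota(z)$ with $z\in V\setminus{\uparrow}B_0$. Lemma 9 gives the equivalence, and $L_0$ gives the bound on lengths. ∎

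With $d=m$ and (†), this shows that **deciding whether a disjoint pair over $M_d$ has a gap is NP-complete**, for $d$ part of the input. We pass to learners by the usual device of running them with a time limit.

*Proof of Theorem 2.* Let $(B,\mathcal P)$ be given by Proposition 10, let $s$ be its size, and let $U$ be the complement of the union of its ideals. An ideal misses $U$ exactly when it is included in a member of $\mathcal P$. By Lemma 7 we can simulate the oracle in polynomial time, and also extract the maximal ideals from $\mathcal P$.

If $\varphi$ is unsatisfiable, then $U={\uparrow}B$. The whole border then occurs in the pair, so $N\le s$. If $\varphi$ is satisfiable, no basis of $U$ is contained in ${\uparrow}B$.

Run the learner for the time allowed on size $s$. Answer "unsatisfiable" exactly when it halts with a basis contained in ${\uparrow}B$. This decides $\varphi$.

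For (1) and (2), take $d=m$ and $n\le3m$, so that $s=m^{O(1)}$. Statement (1) follows. Both bounds in (2) become $2^{o(m)}$, which ETH excludes by the sparsification lemma [14].

For (3), let $m$ be large and $k=\lceil m^{1/(\gamma+1)}\rceil$. Take $d=\lfloor k^\gamma\rfloor-1$, and add unused variables until $n=2^k$. The set $U$ is non-empty and its elements have length at least $n$. Hence $\log N\ge k$ and $d+1\le(\log N)^\gamma$, as required. Also $m/d=O(k)$, so $\log s=O(k\log m)$. The total time is $2^{O((k\log m)^{\gamma+1-\epsilon})}=2^{o(m)}$. ∎

## 4 Finding gaps by majority votes

We now show that gaps are much easier to find when the width is small.

**Theorem 11.** *Given a disjoint pair $(B,\mathcal P)$ of size $s$ over a monoid of width at most $w$, one can find a gap of length at most $s$, or determine that there is none, in time $s^{O(w^2\log s)}$.*

We build a word letter by letter, following a vote except at a few guessed steps. This principle comes from Boolean dualization [5, 9]. For traces we need a vote adapted to commutations, and the word has to be completed by a search in a product of automata.

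Call a word *viable* if it is a prefix of a gap. Members of $B$ and $\mathcal P$ start out *live*. We *retire* $u\in B$ or $P\in\mathcal P$ after recording a regular language disjoint from ${\uparrow}u$ or $[P]$. Once all are retired, any word in all the recorded languages is a gap.

Products will be retired by inserting a letter that they can absorb.

**Lemma 12.** *Let $F$ be the set of first letters of $v$, let $X$ be a node meeting $F$, and let $c\in X\setminus F$. Suppose that*
$$\tau^P_x(c)\le\tau^P_x(a)\quad\text{for all }a\in F\cap X.\tag{1}$$
*Then $xv\in[P]$ implies $xcv\in[P]$.*

*Proof.* Consider a position of $v$ whose letter depends on $c$. Some chain leads to it from a first letter of $v$. We claim that this first letter can be taken in $X$.

If the chain starts outside $X$, it contains a letter outside $X$ that depends on a letter of $X$. This is the letter just before the chain first enters $X$, or its last letter if it never does. That letter depends on every $a\in F\cap X$, so it comes after the first $a$ of $v$. We can start the chain at that $a$ instead.

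In the greedy schedule of $xv$, every such position therefore has index at least $\tau^P_x(a)\ge\tau^P_x(c)$ for some $a\in F\cap X$. Give the new $c$ the index $\tau^P_x(c)$. If that atom is $c^?$, the inequalities (1) are strict because $c\notin F$, so no position of $v$ uses it. We obtain a schedule of $xcv$. ∎

Fix a viable word $x$. A letter is *idle* if reading it after $x$ changes the state of no automaton of $\mathcal P$, live or not. Otherwise it is *active*. If $z$ consists of idle letters and $xzv$ is a gap, then so is $xv$.

A set $F$ of pairwise independent active letters is *feasible* if $xF$ is viable, where $F$ is read in any order. A *pivot* is a triple $(F,X,c)$ such that:

- $F$ is an inclusion-maximal feasible set, $X$ is a node meeting $F$, and $c\in X\setminus F$;
- $xcF$ is not viable;
- condition (1) holds for at least a fraction $1/(2w)$ of the live products.

**Lemma 13.** *Suppose that $x$ is viable but not a gap, and that some product is live. One can compute in polynomial time an active letter $c_0$ such that $xc_0$ is viable or a pivot exists.*

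*Proof.* We choose a set $K(X)$ of active letters for each node $X$, from the leaves up.

- At a leaf, take all its active letters.
- At a direct product, take the union of the sets of the two children.
- At a free product, take the set of a *winning* child. If one child has an empty set, the other wins. Otherwise choose a child whose set has a minimum of $\tau_x^P$ no larger than that of the other set, for at least half of the live $P$.

Then $|K(X)|\le w$. A shortest completion of $x$ to a gap begins with an active letter. So a non-empty feasible set exists, and $K(\Sigma)\neq\varnothing$. Let $c_0\in K(\Sigma)$ minimize $\tau^P_x$ over $K(\Sigma)$ for at least a fraction $1/w$ of the live $P$.

Assume that no pivot exists. We prove two statements by induction on $X$.

- (i) If a feasible $F$ meets $X\setminus K(X)$, then some feasible set contains $F\setminus X$, contains $F\cap K(X)$, and contains a letter of $K(X)\setminus F$.
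- (ii) If a feasible $F$ meets $X$, then some maximal feasible $F'\supseteq F\setminus X$ satisfies $\varnothing\ne F'\cap X\subseteq K(X)$.

For each $X$, (i) implies (ii). Among the maximal feasible sets that contain $F\setminus X$ and meet $X$, take one with the most letters of $K(X)$.

Statement (i) is vacuous at a leaf. At a direct product it follows from (i) for a child containing the offending letter. At a free product, $F$ meets only one child. If that is the winner $X_1$, use (i) for $X_1$.

Suppose that $F$ meets the other child $X_2$, and put $G=F\setminus X$. By (ii) for $X_2$, there is a maximal feasible $F'\supseteq G$ with $\varnothing\ne F'\cap X\subseteq K(X_2)$. Since $X_1$ wins, some $c\in K(X_1)$ satisfies (1) for $F'$ and $X$ in a fraction at least $1/(2w)$ of the live products. As $(F',X,c)$ is not a pivot, $xcF'$ is viable. Each letter of $G$ is independent of some letter of $X$, hence of $c$. So $G\cup\{c\}$ is feasible, which proves (i).

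Finally, (ii) at the root gives a non-empty maximal feasible $F\subseteq K(\Sigma)$. If $xc_0$ were not viable, then $c_0\notin F$ and $(F,\Sigma,c_0)$ would be a pivot. ∎

*Proof of Theorem 11.* Suppose that a gap exists. We describe a run that grows a viable word $x$ from $\varepsilon$, and stops at once if $x$ becomes a gap. Its *default* steps are computable. Its *exceptional* steps will be guessed.

**First phase: retiring the products.** While some product is live, compute $c_0$ by Lemma 13. If $xc_0$ is viable, append $c_0$ as a default step. Otherwise choose a pivot $(F,X,c)$, append $F$, and retire the live products satisfying (1). Since $c_0$ is active, Lemma 6 allows at most $s$ default steps. There are $O(w\log s)$ exceptional steps.

We now define the language recorded at an exceptional step taken from $x$. Given a word $y$, scan it from the left and keep a letter exactly when it depends on a letter of $F$ or on a letter already kept. Call the result $y^\circ$. The set of first letters of $Fy^\circ$ is $F$. For some $u\in B$, specified below, record
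$$R=\{xFy\mid u\sqsubseteq xcFy^\circ\}.$$

Let $P$ be retired at this step. If $xFy\in[P]$, then $xFy^\circ\in[P]$, so $xcFy^\circ\in[P]$ by Lemma 12. As $u\notin[P]$, the language $R$ is disjoint from $[P]$.

Next we show that every gap $xFy$ lies in $R$ for a suitable $u$. The dropped letters of $y$ form a word $z$ whose letters are independent of $F$, and $Fy\equiv zFy^\circ$. If $z$ had an active letter, let $e$ be the first one. Erasing the idle letters before it would show that $F\cup\{e\}$ is feasible, contrary to maximality. So $z$ consists of idle letters, and $xFy^\circ$ is a gap.

The larger word $xcFy^\circ$ is outside all the ideals too. It is not a gap, because $xcF$ is not viable. Hence it is above some $u\in B$. The choice of $u$ does not influence the run, so we may choose it to suit the gap obtained at the end of the second phase.

**Second phase: retiring the words.** Choose $y$ minimal for $\sqsubseteq$ such that $xy$ is a gap. By (†), $|y|\le s$. Moving a first letter of $y$ to the end of $x$ preserves this minimality. For a letter $c$ occurring in $y$, let $y-c$ be $y$ with its first $c$ erased. By minimality, $x(y-c)\in[P]$ for some $P\in\mathcal P$.

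While some $u\in B$ is live, let $a$ be a letter that is a first letter of $u_x$ for the largest number of live $u$. These remainders are non-empty, as $x$ is viable. If $a$ is a first letter of $y$, move it to $x$ as a default step. Otherwise take an exceptional step of the first applicable kind below.

1. *The letter $a$ is first in at most half of the live remainders.* Pick a first letter $c$ of $y$, and $P$ with $x(y-c)\in[P]$. Record $\{xcy'\mid xy'\in[P]\}$. Retire every $u$ such that $c$ is not first in $u_x$, and move $c$ to $x$. For such a $u$, the relation $u\sqsubseteq xcy'$ implies $u\sqsubseteq xy'$, so the recorded language misses ${\uparrow}u$.

2. *The letter $a$ does not occur in $y$.* Record $x(\Sigma\setminus\{a\})^*$. Retire every $u$ such that $a$ is first in $u_x$.

3. *Some $c\neq a$ that depends on $a$ occurs in $y$ before every $a$.* Pick $P$ with $x(y-c)\in[P]$. Record the set of words $xy'$ such that $y'$ has a $c$ before every $a$ and $x(y'-c)\in[P]$. Retire every $u$ such that $a$ is first in $u_x$. A subword of $y'$ equivalent to $u_x$ cannot use the first $c$. So $u\sqsubseteq xy'$ would imply $u\sqsubseteq x(y'-c)\in[P]$, which is impossible.

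These cases are exhaustive, and each retires at least half of the live words. There are thus $O(\log s)$ exceptional steps. The recorded conditions on $y'$ are invariant under $\equiv$. Consequently the final gap $xy$ lies in all the recorded languages of both phases.

**The algorithm.** The run has polynomial length and $O(w\log s)$ exceptional steps. Each is described, together with its time of occurrence, by $O(w\log s)$ bits. We try all $s^{O(w^2\log s)}$ descriptions.

Each recorded language has an automaton with $s^{O(w)}$ states, by Lemma 6. To compute $y^\circ$ on the fly, the automaton also stores the set of letters that depend on $F$ or on a kept letter. By Lemma 5, this set is determined by at most $w$ letters.

For each description, we search the product of these automata, which has $s^{O(w^2\log s)}$ states. We test whether the word found is a gap, so incorrect descriptions do no harm. If a gap exists, the run above yields one. Erasing letters for as long as it remains a gap brings its length down to at most $s$, by (†). ∎

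## 5 The Valk-Jantzen lemma for monoids of bounded width

Let $D$ be the complement of $U$. We follow the joint generation scheme of [3, 13], which turns each gap into a new element of the border. The delicate point is to grow a word of $D$ into a maximal ideal, since ideals can form infinite increasing sequences.

Call a connected product $P$ with $[P]\subseteq D$ *saturated* if neither of the following operations yields an ideal inside $D$:

- replacing an atom $a^?$ by $\{a\}^*$;
- after swaps of independent atoms, replacing two adjacent dependent stars $\Gamma^*\Delta^*$ by $(\Gamma\cup\Delta)^*$.

Each operation decreases the number of atoms plus the number of optional atoms. So we can *saturate* a product by applying them for as long as the oracle permits.

**Lemma 14.** *Let $P$ be saturated and $[P]\subseteq[Q]\subseteq D$. Under any embedding, the atoms sent to a given star of $Q$ are pairwise independent stars. Consequently $|P|\le|Q|$, and equality implies $[P]=[Q]$.*

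*Proof.* If an optional atom were sent to a star, the first operation would preserve the embedding.

Suppose that two dependent stars have the same image, and take a closest such pair. No chain of dependent atoms links them through a third atom, since that chain would have a constant image and contain a closer pair. So swaps can make them adjacent, and merging them preserves the embedding. This again contradicts saturation.

Each atom of $Q$ thus receives atoms with disjoint alphabets, whence $|P|\le|Q|$. In case of equality, every optional atom of $Q$ is hit, and every star $\Gamma^*$ receives independent stars whose alphabets partition $\Gamma$. Sorting $P$ by its embedding then shows that $[P]=[Q]$. ∎

**Lemma 15.** *Suppose that $P$ is saturated and $[P]$ is not a maximal ideal of $D$. Then swaps, followed by the insertion of at most $2w$ optional atoms, give a product $P^+$ with $[P]\subsetneq[P^+]\subseteq D$.*

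*Proof.* Let $[P]\subsetneq[Q]\subseteq D$ with $Q=\beta_1\cdots\beta_l$, and sort $P$ by an embedding into $Q$. Take a word $q_1\cdots q_l\notin[P]$ with $q_j\in\beta_j$. After the atoms sent to $\beta_j$, insert the letters of $q_j$ as optional atoms, unless $\beta_j$ is optional and already hit. The result embeds into $Q$ and is not included in $[P]$. It remains to discard all but $2w$ of the *new* atoms. We call the atoms of $P$ *old*.

By Lemma 14, an embedding of $P$ into itself is strictly increasing on the atoms containing any given letter. It is therefore the identity. So an embedding into $P$ of the old atoms together with some new ones must fix the old atoms, and must send the new ones to stars.

For a new atom $\mu$, let $L(\mu)$ and $R(\mu)$ be the nearest old atoms depending on it, on its left and on its right. Say that $\mu$ *fits* an atom if that atom is $L(\mu)$ or $R(\mu)$ and is a star containing the letter of $\mu$. Nothing fits an atom that does not exist. Since embeddings preserve the order of dependent atoms, $\mu$ can only be sent to an atom that it fits.

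A *path* is a left-to-right sequence $\mu_1,\dots,\mu_k$ of new atoms such that:

- consecutive atoms are dependent;
- $\mu_1$ does not fit $L(\mu_1)$;
- all of them lie to the left of $R(\mu_1)$, if this atom exists.

The path is *bad* if $\mu_k$ does not fit $R(\mu_1)$.

*The atoms of a bad path already prevent an embedding into $P$.* Such an embedding would send $\mu_1$ to $\rho=R(\mu_1)$. If it sends $\mu_i$ to $\rho$, then the image of $\mu_{i+1}$ is not to the left of $\rho$. It is not to the right of $\rho$ either, since $\rho$ lies to the right of $\mu_{i+1}$ and depends on it. So $\mu_k$ is sent to $\rho$, which it does not fit.

*A bad path exists.* Suppose not. Send $\mu$ to $R(\mu)$ if it ends a path, and to $L(\mu)$ otherwise. Each new atom then fits its image, so the order between new and old atoms is respected. Now let $\mu$ and $\mu'$ be dependent new atoms, with $\mu$ on the left. The image $\rho$ of $\mu$ depends on $\mu'$. If $\rho$ lies to the left of $\mu'$, it is no further right than $L(\mu')$, as required. Otherwise $\mu$ ends a path that extends to $\mu'$, and $\mu'$ is also sent to $\rho$. We have embedded the whole enlarged product into $P$, a contradiction.

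In a shortest bad path, non-consecutive atoms are independent, since otherwise we could skip those between them. The atoms $\mu_1,\mu_3,\dots$ are thus pairwise independent, and $k\le2w$ by Lemma 5. Keep only the new atoms of this path. Lemma 7 shows that the resulting ideal strictly contains $[P]$. ∎

*Proof of Theorem 3.* Suppose first that the monoid itself has width at most $w$. We maintain a set $B$ of minimal elements of $U$ and a set $\mathcal P$ of shortest products for maximal ideals of $D$, both initially empty. This disjoint pair has size at most $N$.

If Theorem 11 finds no gap, the pair is the whole border. Otherwise it returns a gap $z$ of length at most $N$, and we query ${\downarrow}z$.

If $z\in U$, erase letters for as long as the word stays in $U$. This gives a new minimal element.

If $z\in D$, saturate the product for ${\downarrow}z$. Then repeatedly look for an enlargement as in Lemma 15, using the oracle and Lemma 7, and saturate it. By Lemma 14, the sizes of the successive saturated products increase strictly and never exceed $N$. The last one describes a maximal ideal by Lemma 15, and is a shortest product for it by Lemma 14. It contains $z$, so it is new.

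Up to swaps, a product with $k$ atoms can be cut into a prefix and a suffix in at most $(k+1)^w$ ways, because the prefix is determined by at most $w$ pairwise independent atoms. All the operations and insertions above can therefore be tried in time $N^{O(w^2)}$. There are at most $N$ rounds, so the total time is $N^{O(w^2\log N)}$.

Now consider a direct product of $k\ge2$ monoids of width at most $w$, with alphabets $\Sigma_1,\dots,\Sigma_k$. Form instead their free product with one new letter $\#$. It has width at most $w$. Put $\kappa(z_1,\dots,z_k)=z_1\#\cdots\#z_k$. Let $D'$ consist of ${\downarrow}\kappa(D)$ and of all traces with at most $k-2$ occurrences of $\#$, and let $U'$ be its complement.

The minimal elements of $U'$ are the images of those of $U$, together with some of the traces $\#^k$ and $\#^{i-1}a\#^{k-i}$ for $a\in\Sigma\setminus\Sigma_i$. The maximal ideals of $D'$ are possibly $[\Sigma^*(\#^?\Sigma^*)^{k-2}]$, and the ideals $[P_1\#^?\cdots\#^?P_k]$, where $[P]$ is maximal in $D$ and $P_i$ is the restriction of $P$ to $\Sigma_i$. So the border of $U'$ has size $N^{O(1)}$, and that of $U$ can be read off it.

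It remains to simulate the oracle for $U'$. A product meets $U'$ if it allows $k$ occurrences of $\#$, and misses $U'$ if it allows at most $k-2$. Otherwise it has the form $Q_1\#^?\cdots\#^?Q_k$. It then meets $U'$ exactly when some $Q_i$ has a letter outside $\Sigma_i$, or $[Q_1\cdots Q_k]$ meets $U$. ∎

*Proof of Corollary 4.* If $\mathcal C$ contains every $M_d$, apply Theorem 2.

Suppose that it omits $M_d$. For monoids built from $\mathbb N$ by direct and free products, induction shows that the width is the largest number of pairwise independent letters. Split a member of $\mathcal C$ into indecomposable direct factors. A factor of width greater than $d$ would be a free product with $d$ pairwise independent letters on one side. These letters, with any letter from the other side, would generate $M_d$. So all factors have width at most $d$, and Theorem 3 applies. ∎

## 6 Conclusion and further work

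The Valk-Jantzen lemma can be implemented in quasi-polynomial time in every fixed trace monoid. It cannot be so implemented uniformly over all of them, unless NP has quasi-polynomial algorithms. Three questions remain.

- For the monoids $M_d$, Theorem 3 gives an exponent quadratic in $d$, up to logarithmic factors, while Theorem 2 excludes only sublinear ones. Which is the right dependence?
- Corollary 4 does not cover all dependence graphs. Long paths, for instance, have large width but contain no copy of $M_3$. Are they hard?
- For a fixed monoid, such as the words on two letters, can the exponent $\log N$ be lowered to the $\sqrt{\log N/\log\log N}$ of the Boolean case?

## References

1. Q. Aristote. Active learning of upward-closed sets of words. *CALCO 2025*, LIPIcs 342, article 16. arXiv:2504.21429.
2. M. A. Babin and S. O. Kuznetsov. Dualization in lattices given by ordered sets of irreducibles. *Theoretical Computer Science* 658, 2017.
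3. J. C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation* 123, 1995.
4. E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan and K. Makino. Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities. *SIAM Journal on Computing* 31, 2002.
5. E. Boros and K. Makino. A fast and simple parallel algorithm for the monotone duality problem. *ICALP 2009*.
6. B. Brešar, T. Gologranc, M. Milanič, D. F. Rall and R. Rizzi. Dominating sequences in graphs. *Discrete Mathematics* 336, 2014.
7. G. Buzzega, A. Conte, Y. Kobayashi, K. Kurita and G. Punzi. The complexity of maximal common subsequence enumeration. *Proceedings of the ACM on Management of Data* 3(2), 2025.
8. K. Elbassioni. On dualization over distributive lattices. arXiv:2006.15337.
9. K. Elbassioni, R. Gajjala and S. Ray. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633, 2026.
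10. M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* 21, 1996.
11. J. Goubault-Larrecq. On a generalization of a result by Valk and Jantzen. Research Report LSV-09-09, ENS Cachan, 2009.
12. J. Goubault-Larrecq, S. Halfon, P. Karandikar, K. Narayan Kumar and Ph. Schnoebelen. The ideal approach to computing closed subsets in well-quasi-orderings. In *Well-Quasi Orders in Computation, Logic, Language and Reasoning*, Springer, 2020.
13. V. Gurvich and L. Khachiyan. On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Applied Mathematics* 96–97, 1999.
14. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
15. D. J. Kavvadias, M. Sideri and E. C. Stavropoulos. Generating all maximal models of a Boolean expression. *Information Processing Letters* 74, 2000.
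16. Y. Kobayashi, K. Kurita and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.
17. D. Kuske. The subtrace order and counting first-order logic. *CSR 2020*.
18. H. Mannila and H. Toivonen. Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery* 1, 1997.
19. R. Valk and M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica* 21, 1985.
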